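# Bounding the Shortfall: an Elementary Proof of PAC Bounds for Decomposable Task Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reinforcement learning (meta-RL) agents are trained on a finite number $N$ of tasks. For tasks that split into $K$ independent sub-tasks with at most $D$ degrees of freedom each, Rimon et al. (2024) bound the Bayes regret by $K\cdot\mathcal O\big((\log N/N)^{\alpha/(2\alpha+D)}\big)$. Their proof rests on a uniform convergence theorem for kernel density estimators. We give a one-page proof, with the same estimator, assumptions and confidence level, that quotes no result on density estimation or concentration. Regret is controlled by how much the prior is *under*estimated, and this can be bounded from two moments because a kernel estimate is an average of nonnegative terms. We also show that the $K$-free form of the bound needs a qualification when the state carries over between sub-tasks, and we prove it with that qualification.

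## 1 Introduction

An agent that learns from a sample of tasks should perform well on new tasks from the same distribution. One way to achieve this is to estimate the task distribution and plan against the estimate. Rimon et al. (2022) proved probably approximately correct (PAC) bounds for this approach, with a sample size exponential in the dimension of the task distribution.

The main theorem of the MAMBA paper (Rimon et al., 2024, Theorems 1 and 3) improves these bounds for tasks made of independent sub-tasks. If each sub-task distribution is estimated separately, only the largest sub-task dimension enters the exponent. The statistical work in that proof is done by a theorem of Jiang (2017), which controls the estimation error in both directions and at all points simultaneously.

In this work we show that much less is needed. It is enough to control the error in one direction, at one point at a time, and then average. The paper makes two contributions:

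1. We prove the MAMBA bound from Jensen's and Markov's inequalities, with an explicit constant. The proof uses no uniform convergence, martingale inequality or union bound.
2. We separate two estimated objectives that the original analysis treats as one. The bound linear in $K$ holds for both. The $K$-free bound holds for the objective used in the original derivation. For the other objective it can fail, but it holds for large $N$ with a smaller bandwidth.

## 2 Background

We first describe the learning problem (Sec. 2.1) and then the existing proof (Sec. 2.2).

### 2.1 Problem Formulation

**Meta-RL:** A task is a Markov decision process (MDP) determined by a hidden parameter $\theta$, drawn from a prior $f$. A history-dependent policy $\pi$ plays for $H$ steps and has expected return $J^\pi=\mathbb E_{\theta\sim f}\,\mathbb E_{\pi,\theta}\big[\sum_{t=1}^H r_t\big]$. Its regret is $\mathcal R(\pi)=\sup_{\pi'}J^{\pi'}-J^\pi$. The learner sees $N$ independent samples from $f$.

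**Decomposable task distributions (DTD):** Here $\theta=(\theta_1,\dots,\theta_K)$ has independent components $\theta_i\sim f_i$, and $\theta_i$ governs the $i$-th block of time steps. Appendix A.1 gives the formal definition.

### 2.2 Density Estimation for Meta-RL

Rimon et al. (2024) estimate each $f_i$ by a Gaussian kernel density estimator (KDE) $\hat f_i$. They bound the regret by the errors $\|f_i-\hat f_i\|_1$, and these by $\|f_i-\hat f_i\|_\infty$. They then apply Theorem 2 of Jiang (2017). For a bounded $\alpha$-Hölder density on $\mathbb R^d$ and bandwidth $h>(\log N/N)^{1/d}$, it gives a sup-norm error of order $h^\alpha+\sqrt{\log N/(Nh^d)}$ with probability at least $1-1/N$. That theorem is proved by VC-type uniform convergence. We do not use it.

## 3 Method

We explain why a one-sided error is easier to handle (Sec. 3.1), state the resulting bound (Sec. 3.2), and discuss its dependence on $K$ (Sec. 3.3).

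### 3.1 Comparing Two-Sided and One-Sided Errors

The prior and its estimate both have mass one, so any excess in one place is matched by a deficit elsewhere. It therefore suffices to bound the *shortfall*
$$\delta_i=\int\big(f_i(x)-\hat f_i(x)\big)_+\,dx .$$

This quantity has two useful properties. First, it involves only the lower tail of $\hat f_i(x)$. Since $\hat f_i(x)$ is an average of nonnegative variables, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ bounds that tail from two moments.

Second, it is an integral. By Jensen's inequality, a bound on an exponential moment that holds at every fixed point also holds for any average over points and sub-tasks. The dependence between different points never has to be examined.

### 3.2 PAC Bounds

These observations give the following result. The complete proof and the formal statement are in Appendix A.2.

**Theorem 1** (informal; Rimon et al., 2024). *Consider a DTD with $K$ sub-tasks whose priors are $\alpha$-Hölder densities with bounded supports of dimension at most $D$. Estimate each prior by a Gaussian KDE from $N$ tasks, and let $\hat\pi$ be Bayes-optimal for the estimated distribution. With probability at least $1-1/N$,*
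$$\mathcal R(\hat\pi)\le K\cdot\mathcal O\left(\Big(\frac{\log N}{N}\Big)^{\frac{\alpha}{2\alpha+D}}\right).$$

The hidden factor is $2R_{max}H|\Theta_{max}|C_D$. Here $R_{max}$ bounds the rewards, $|\Theta_{max}|$ is the largest volume of a parameter space, and $C_D$ is an explicit constant that grows like $\sqrt D$.

### 3.3 Dependence on the Number of Sub-Tasks

The formal Theorem 3 of Rimon et al. (2024) omits the factor $K$. It concerns a policy that maximizes an estimated return, and this return is described there in two ways.

**Sub-task objective:** In their derivation, each sub-task is entered with the same distribution as under the true prior, and only the law of its own parameter is replaced by the estimate. For this objective we prove the $K$-free bound for every $N\ge2$ (Theorem 2(a)).

**Product objective:** In the text following their theorem, all the parameters are drawn from the estimates. An error in an early prior then also changes how later sub-tasks are entered. For this objective we prove the bound with the factor $K$, which is Theorem 1, for every $N\ge2$ (Theorem 2(b)). With a smaller bandwidth, the $K$-free bound holds for all sufficiently large $N$ (Proposition 3).

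Some such qualification is necessary. For example, suppose that one wrong move in any sub-task ends all future reward. Small errors then accumulate over the sub-tasks, and no policy computed from the samples can satisfy a $K$-free bound for all $N$ and $K$ (Proposition 4).

## 4 Related Work

**PAC bounds for meta-RL:** The KDE approach and its bandwidth are due to Rimon et al. (2022). So is the comparison of true and estimated returns, which we reprove in one-sided form. The DTD model, the separate estimation of sub-tasks and the theorem itself are due to Rimon et al. (2024). Simchowitz et al. (2021) earlier used total variation to measure the cost of a misspecified prior.

**Density estimation in $L_1$:** Expressing total variation through a positive part goes back to Scheffé (1947). The textbook analysis of a KDE bounds its expected $L_1$ error and then applies the bounded differences inequality (McDiarmid, 1989; Devroye and Lugosi, 2001). This is the closest alternative to our argument that we know. It saves a logarithm, which we use in Proposition 3, but it needs a martingale concentration theorem on top of the moment computations. Our proof of Theorem 2 needs the same moments and replaces that theorem with a few lines of calculation.

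**Techniques:** The lower-tail calculation for nonnegative variables is that of Maurer (2003). Averaging a pointwise exponential moment before applying Markov's inequality is familiar from PAC-Bayesian analysis (McAllester, 1999). Our contribution is to combine these on the shortfall. The example in Proposition 4 uses the random signs of Assouad (1983) and the absorbing failure state of lower bounds in imitation learning (Rajaraman et al., 2020).

## 5 Conclusion

The PAC bound for decomposable task distributions follows from a one-sided, pointwise estimate and a single averaging step. The argument also explains where $K$ enters: each estimation error is weighted by the number of time steps whose rewards it can affect.

## A Appendix

Section A.1 fixes the setting, and Section A.2 contains the whole proof of the main theorem.

### A.1 Decomposable Task Distributions

**Definition 1** (after Rimon et al., 2024). A DTD consists of times $0=t_0<\dots<t_K=H$, densities $f_i$ supported on sets $\Theta_i\subset\mathbb R^{d_i}$, and maps $g_i$ from parameters to MDPs. A task is generated by drawing $\theta_i\sim f_i$ independently. Steps $t_{i-1}+1,\dots,t_i$ follow $g_i(\theta_i)$, and the state carries over from one block to the next.

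**Assumptions:** All sets and maps are measurable, $|r_t|\le R_{max}$, and each $\Theta_i$ is bounded. For some $0<\alpha\le1$,
$$f_i\le B,\qquad |f_i(x)-f_i(y)|\le L\|x-y\|^\alpha\quad\text{for all }x,y\in\mathbb R^{d_i}.$$
These are the hypotheses of the original theorem, with Hölder continuity as defined in Rimon et al. (2022). For $N\ge2$, write
$$D=\max_i d_i,\qquad|\Theta_{max}|=\max_i|\Theta_i|,\qquad\varepsilon=\Big(\frac{\log N}{N}\Big)^{\frac{\alpha}{2\alpha+D}},\qquad C_D=2L\sqrt D+3\sqrt B .$$

**Estimator:** Let $\phi_h$ be the density of $\mathcal N(0,h^2I)$. Given independent tasks $\theta^{(1)},\dots,\theta^{(N)}$, set
$$\hat f_i(x)=\frac1N\sum_{j=1}^N\phi_{h_i}\big(x-\theta_i^{(j)}\big),\qquad h_i=\Big(\frac{\log N}{N}\Big)^{\frac1{2\alpha+d_i}}.$$
Since $\log N<N$ and $d_i\le D$,
$$h_i^{2\alpha}=\frac{\log N}{Nh_i^{d_i}}\le\varepsilon^2. \tag{1}$$

A Gaussian KDE puts some mass outside $\Theta_i$, and it does not matter how that mass is treated. Let $q_i$ be any probability distribution on the domain of $g_i$ with $q_i(A)\ge\int_A\hat f_i$ for all $A\subseteq\Theta_i$. This includes the KDE truncated to $\Theta_i$ and renormalized. It also includes the KDE itself, if $g_i$ is extended to $\mathbb R^{d_i}$ with the same reward bound.

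**Objectives:** Let $V^\pi(\theta)$ be the expected return of $\pi$ in task $\theta$. Let $v_i^\pi(x)$ be its expected total reward in block $i$ when $\theta_i=x$ and the other parameters follow their true priors. Identifying densities with measures,
$$J^\pi=\sum_i\int v_i^\pi\,df_i=\int V^\pi\,d(f_1\otimes\dots\otimes f_K).$$
Substituting $q_i$ for $f_i$ in these two integrals gives the objectives of Sec. 3.3:
$$\hat J^\pi_{sub}=\sum_i\int v_i^\pi\,dq_i,\qquad\hat J^\pi_{prod}=\int V^\pi\,d(q_1\otimes\dots\otimes q_K).$$

### A.2 PAC Bounds Using the Shortfall

We treat both objectives at once. Let $\hat J$ be either of them, and let $\hat\pi$ maximize it. Put $w_i=t_i-t_{i-1}$ for $\hat J_{sub}$ and $w_i=H$ for $\hat J_{prod}$. Then $W=\sum_iw_i$ equals $H$ or $KH$, respectively.

**Step 1: From regret to shortfall.** Let $\delta_i=\int_{\Theta_i}(f_i-\hat f_i)_+$. Both $f_i$ and $q_i$ dominate the measure with density $\min(f_i,\hat f_i)$, which has mass $1-\delta_i$. Subtracting it leaves two nonnegative measures of mass $\delta_i$. Hence, for every bounded function $u$,
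$$\Big|\int u\,df_i-\int u\,dq_i\Big|\le2\delta_i\sup|u| .$$
For $\hat J_{sub}$, apply this to each $v_i^\pi$. For $\hat J_{prod}$, replace the $f_i$ by the $q_i$ one at a time, taking $u$ to be $V^\pi$ integrated over the other coordinates. In both cases $\sup|u|\le R_{max}w_i$, so every policy satisfies
$$|J^\pi-\hat J^\pi|\le2R_{max}\sum_iw_i\delta_i.$$
Since $\hat\pi$ maximizes $\hat J$, we have $J^\pi-J^{\hat\pi}\le(J^\pi-\hat J^\pi)+(\hat J^{\hat\pi}-J^{\hat\pi})$ for every $\pi$. Therefore
$$\mathcal R(\hat\pi)\le4R_{max}\sum_iw_i\delta_i. \tag{2}$$

**Step 2: One point.** Fix $i$ and $x$. Then $\hat f_i(x)$ is the average of $N$ independent copies of $Y=\phi_{h_i}(x-\theta_i)\ge0$. Let $Z$ be standard normal in $\mathbb R^{d_i}$, so that $\mathbb E\|Z\|^\alpha\le d_i^{\alpha/2}\le\sqrt D$. The first two moments of $Y$ satisfy
$$
\begin{aligned}
f_i(x)-\mathbb EY&=\mathbb E\big[f_i(x)-f_i(x-h_iZ)\big]\le L\sqrt D\,h_i^\alpha,\\
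\mathbb EY^2&\le B\int\phi_{h_i}^2=\frac{B}{(4\pi)^{d_i/2}h_i^{d_i}}\le\frac{B}{2h_i^{d_i}}.
\end{aligned}\tag{3}
$$
For $\lambda>0$, the inequalities $e^{-y}\le1-y+y^2/2$ (for $y\ge0$) and $1+z\le e^z$ give
$$\mathbb Ee^{-\lambda\hat f_i(x)}=\big(\mathbb Ee^{-\lambda Y/N}\big)^N\le\exp\Big(-\lambda\,\mathbb EY+\frac{\lambda^2\,\mathbb EY^2}{2N}\Big).$$
Take $\lambda=2\log N/(\sqrt B\,\varepsilon)$ and $b=L\sqrt D\,\varepsilon$. By (1) and (3), $f_i(x)-\mathbb EY\le b$ and $\lambda^2\,\mathbb EY^2/(2N)\le\log N$. Using $e^{z_+}\le1+e^z$ and $N\ge2$, we get
$$\mathbb E\,e^{\lambda(f_i(x)-\hat f_i(x))_+}\le1+Ne^{\lambda b}\le N^2e^{\lambda b}. \tag{4}$$

**Step 3: Averaging.** The quantity
$$\Delta=\sum_i\frac{w_i}{W}\cdot\frac{\delta_i}{|\Theta_i|}$$
is the average of $(f_i(x)-\hat f_i(x))_+$ when $i$ has probability $w_i/W$ and $x$ is uniform on $\Theta_i$. By Jensen's inequality, $e^{\lambda\Delta}$ is at most the same average of $e^{\lambda(f_i(x)-\hat f_i(x))_+}$. Taking expectations over the samples and using (4) gives $\mathbb Ee^{\lambda\Delta}\le N^2e^{\lambda b}$. By Markov's inequality, with probability at least $1-1/N$,
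$$\Delta\le b+\frac{3\log N}{\lambda}=\frac{C_D\,\varepsilon}{2}.$$
Substituting $\sum_iw_i\delta_i\le W|\Theta_{max}|\Delta$ into (2) completes the proof of the following theorem. ∎

**Theorem 2.** *In the setting of Section A.1, for every $N\ge2$, each of the following holds with probability at least $1-1/N$.*

*(a) Every maximizer $\hat\pi$ of $\hat J_{sub}$ satisfies*
$$\mathcal R(\hat\pi)\le2R_{max}H\,|\Theta_{max}|\,C_D\Big(\frac{\log N}{N}\Big)^{\frac{\alpha}{2\alpha+D}}. \tag{5}$$

*(b) Every maximizer $\hat\pi$ of $\hat J_{prod}$ satisfies (5) with the right-hand side multiplied by $K$.*

Part (a) is Theorem 3 of Rimon et al. (2024) for the objective in its derivation, and part (b) is their Theorem 1. The failure probability is $1/N$ for all $K$ sub-tasks together, because Markov's inequality is applied only once.

## B The Factor $K$ for the Product Objective

This appendix examines when the factor $K$ in Theorem 2(b) can be removed. Nothing in it is used in Appendix A.

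### B.1 Large Samples

Here we use the bounded differences inequality (McDiarmid, 1989). If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c$, then $\Pr(F>\mathbb EF+u)\le\exp(-2u^2/(nc^2))$ for all $u>0$.

**Proposition 3.** *Use the bandwidths $h_i=N^{-1/(2\alpha+d_i)}$. There is an $N_0$, depending only on $K,D,\alpha,L,B$ and $|\Theta_{max}|$, such that for $N\ge N_0$, with probability at least $1-1/N$, every maximizer of $\hat J_{prod}$ satisfies (5).*

*Proof.* Inequalities (2) and (3) hold for any bandwidth. With $\eta=N^{-\alpha/(2\alpha+D)}$, we now have $h_i^{2\alpha}=1/(Nh_i^{d_i})\le\eta^2$. Thus
$$\mathbb E\big(f_i(x)-\hat f_i(x)\big)_+\le L\sqrt D\,h_i^\alpha+\sqrt{\mathbb EY^2/N}\le C_D\,\eta .$$
The sum $F=\sum_i\delta_i$ is a function of the $NK$ independent variables $\theta_i^{(j)}$. Changing one of them moves a kernel of mass $1/N$, so it changes $F$ by at most $1/N$. Hence, with probability at least $1-1/N$,
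$$F\le K|\Theta_{max}|C_D\,\eta+\sqrt{\frac{K\log N}{2N}}.$$
Both terms are $o(\varepsilon)$ as $N\to\infty$, the second because $\alpha/(2\alpha+D)<1/2$. Their sum is therefore eventually at most $|\Theta_{max}|C_D\varepsilon/2$, and (2) gives (5). ∎

### B.2 Many Sub-Tasks

**Proposition 4.** *Let $N\ge2$ and $K=H=128N^2$. For every rule that computes a policy $\hat\pi$ from the maps $g_i$ and $N$ sampled tasks, there is a DTD with $D=\alpha=L=B=R_{max}=1$ and $\Theta_i=[-2,2]$ for which $\mathcal R(\hat\pi)\ge H/2$ with probability at least $1/2$.*

*Proof.* Put $s=1/(4N)$, and let $f^\sigma(x)=(1-|x-\sigma s|)_+$ for $\sigma=\pm1$. Sub-task $i$ lasts one step and has prior $f^{\sigma_i}$. The agent starts alive and has actions $a=\pm1$. If it is alive at step $i$ and $|\theta_i-as|\le1$, it earns $1$ and stays alive. Otherwise it is dead and earns $0$ from that step on.

Action $\sigma_i$ is almost surely safe at step $i$, so the optimal return is $H$. Action $-\sigma_i$ is fatal with probability $2s^2$.

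Draw the signs $\sigma_i$ independently and uniformly, and let $S_i$ be the $N$ training samples of coordinate $i$. The function $\min(f^+,f^-)=(1-s-|x|)_+$ has integral $(1-s)^2$, so
$$\mathbb E\min_{\sigma=\pm1}\Pr(\sigma_i=\sigma\mid S_i)=\frac12\int\min\big((f^+)^{\otimes N},(f^-)^{\otimes N}\big)\ge\frac{(1-s)^{2N}}2\ge\frac14 .$$
The variables $p_i=2s^2\min_\sigma\Pr(\sigma_i=\sigma\mid S_i)$ are thus independent, with $\mathbb Ep_i\ge s^2/2$.

Given the training data, the pairs $(\sigma_i,\theta_i)$ for the test task are independent, so the history and action at step $i$ are independent of the $i$-th pair. A living agent therefore dies at step $i$ with conditional probability at least $p_i$. It survives $t$ steps with probability at most $\mathbb E\prod_{i\le t}(1-p_i)\le(1-s^2/2)^t$.

Summing over $t$ gives $\mathbb EJ^{\hat\pi}\le2/s^2=H/4$. The same bound then holds for some fixed choice of signs. For that choice, Markov's inequality gives $J^{\hat\pi}\le H/2$ with probability at least $1/2$. ∎

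In this example the right-hand side of (5) is $40H(\log N/N)^{1/3}$, which is below $H/2$ for large $N$. So (5) cannot hold for the product objective for all $N$ and $K$, whatever the estimator and whatever $K$-independent constant replaces $C_D$. This is consistent with Theorem 2(a): $\hat J_{sub}$ involves the true priors through $v_i^\pi$, so its maximizer is not in general a function of the samples alone.
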